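\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mo}[2]{\big\langle #1\big\rangle_{#2}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{\bfseries Horizon-free Identification of Linear Dynamical Systems\\ from Multiple Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of the first $T$ Markov parameters of a partially observed linear time-invariant (LTI) system from $N$ independent trajectories of length $T$. In the least-squares bound of Zheng and Li, the error carries a factor of up to $T^{3/2}$, and $N$ must grow linearly with $T$. We remove both dependencies. For any system with $n$ states, $m$ inputs and $p$ outputs, stable or not, our estimator has spectral-norm error $O\big(\sigma\sqrt{(p+m\log(2d)+\log(1/\delta))/N}\big)$ with probability $1-\delta$. Here $d=\min\{n+1,T\}$, and $\sigma$ collects the same process and measurement noise gains as the earlier bound. It suffices that $N$ exceed $d+m+p$ by factors logarithmic in these dimensions and in $1/\delta$. A matching lower bound shows that the rate is minimax optimal for all $n,m,p,T$, and ordinary least squares provably misses it on long horizons. The result is statistical: we do not claim that the estimator runs in polynomial time.
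\end{abstract}

\section{Introduction}

Finite-sample system identification asks how many experiments are needed to learn a model to a given accuracy. We consider the LTI system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_vv_t,
\end{equation}
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$, and noises $w_t\in\mathbb R^q$, $v_t\in\mathbb R^l$. When the state is measured, sharp rates for learning from many trajectories are known~\cite{TFS,ZT}.

When the state is hidden, one usually estimates the first $T$ Markov parameters. The single-trajectory methods of~\cite{OO,SBR} need stability or marginal stability. Zheng and Li~\cite{ZL} showed that ordinary least squares (OLS) on $N$ restarted trajectories needs neither. Their theorem requires $N\gtrsim mT$, and its error constants grow like $T$ for measurement noise and $T^{3/2}$ for process noise. They observed no such growth numerically and asked for tighter bounds. He, Rojas and Hjalmarsson~\cite{HRH} reduced the constants using weighted least squares, with the same order $T^{3/2}$. Recent work~\cite{AJA} treats unstable systems through non-causal models, whose coefficients are a different target.

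A second line of work uses the fact that $n$ may be much smaller than $T$. Sun, Oymak and Fazel~\cite{SOF} need only $O(mn\log^2T)$ trajectories for single-output systems. They use shaped inputs and the last sample of each trajectory, assume no process noise, and obtain an error bound that grows like $\sqrt T\log T$. The multi-trajectory bounds for Hankel thresholding in~\cite{ZJP} also grow polynomially with $T$. Lee~\cite{Lee} uses multiscale low-rank approximation to reduce the dependence on memory length for stable systems. Denoising a sequence that obeys an unknown recurrence is studied in~\cite{HJNO,Ost}. We know of no earlier guarantee in the setting of~\cite{ZL} in which the number of trajectories, or the error relative to the noise gain, stays bounded as $T\to\infty$.

\textbf{Contributions:} We keep the experiment, the noise model and the loss of~\cite{ZL}. First, we construct an estimator for which both quantities are bounded independently of $T$; see Table~\ref{tab}. It needs only an upper bound on $n$. The noise model is unknown, and nothing is assumed about stability, controllability, observability or the size of the system matrices. Second, we prove a matching minimax lower bound. We also show that OLS loses a factor $\sqrt{\log T}$ even under white noise, so no sharper analysis of OLS could give our theorem.

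\textbf{Organization:} Section~\ref{sec:prob} states the problem and outlines the estimator. Section~\ref{sec:res} gives the bounds and derives the upper bound from four propositions. Section~\ref{sec:conc} concludes. The appendices contain the remaining proofs.

\textbf{Notation:} The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The symbols $\lesssim$, $O(\cdot)$ and $c$ refer to universal constants. For a random variable $X$, let $\langle X\rangle_r=(\E|X|^r)^{1/r}$. A matrix sequence $k=(k_j)_{j\in\mathbb Z}$ is identified with its block row, which defines $\|k\|$ and $\|k\|_\Fr$. We write $k(z)=\sum_jk_jz^j$, use $\int$ for the mean over the unit circle, and set $\|k\|_a=(\int\|k(z)\|^a)^{1/a}$. Thus $\|k\|\le\|k\|_2$, and $\|k\|=\|k\|_2=\|k\|_\Fr$ for sequences of rows. For a scalar sequence $\phi$, the product $\phi k$ is termwise, while $(\phi\star k)_j=\sum_t\phi_tk_{j+t}$ has transform $\phi(\bar z)k(z)$ on the circle. The letter $L$ ranges over $1,2,4,\ldots$.

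\begin{table}[t]
\centering\small
\caption{Multi-trajectory guarantees at constant confidence. Here $d=\min\{n+1,T\}$, $K=d+m+p$, and $\sigma$ is the noise-to-input ratio.}\label{tab}
\begin{tabular}{lccc}
\toprule
Paper & Process noise & Rollouts & Error $\times\sqrt N/\sigma$\\
\midrule
This work & yes & $d+p\log K+m\log^2K$ & $\sqrt{p+m\log(2d)}$\\
Zheng and Li~\cite{ZL} & yes & $mT+(q+l)\log T$ & $T\sqrt{(T(m+q)+l)\log T}$\\
He et al.~\cite{HRH} ($m=p=1$) & known model & $T$ & $T^{3/2}\sqrt{\log T}$\\
Sun et al.~\cite{SOF} ($p=1$) & no & $mn\log^2T$ & $\sqrt{mT}\log T$ at best\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:prob}

The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $v_t\sim\mathcal N(0,\sigma_v^2I)$ are independent and white. Define
\[
G=\begin{bmatrix}D&CB&\cdots&CA^{T-2}B\end{bmatrix},\qquad
F=\begin{bmatrix}0&CB_w&\cdots&CA^{T-2}B_w\end{bmatrix},
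\]
with blocks $G_t,F_t$ for $0\le t<T$. We wish to estimate $G$. Only $n\ge1$ is known, and any upper bound may be used in its place by adding idle states. Throughout,
\[
d=\min\{n+1,T\},\qquad K=d+m+p,\qquad \sigma=\frac{\sigma_v\|D_v\|+\sigma_w\|F\|}{\sigma_u}.
\]

\subsection{Data collection via multiple rollouts}

We observe $N$ independent rollouts $(u^{(i)}_t,y^{(i)}_t)_{0\le t<T}$. Each starts at $x_0=0$ and has i.i.d.\ inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$, independent of the noise. After rescaling the data we may take $\sigma_u=1$. The output noise is then the response of $H_t=[\sigma_wF_t,\ \sigma_vD_v\one_{t=0}]$ to a standard Gaussian sequence $e_t$.

It is convenient to reverse time. Put $g_j=G_{T-1-j}$, $h_j=H_{T-1-j}$ and $Y_j=y_{T-1-j}$ for $0\le j<T$, and extend them by zero. For $t\ge0$,
\begin{equation}\label{eq:model}
Y_t=(\Gamma_gu)_t+(\Gamma_he)_t,\qquad\text{where}\quad(\Gamma_k\xi)_t=\sum_{s=0}^{T-1}k_{t+s}\xi_s .
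\end{equation}
We have $\|h\|\le\sigma$ and $\|h\|_\Fr^2\le p\sigma^2$.

Let $\R_d$ be the set of real matrix sequences $k$ on $[0,T)$ for which some nonzero $(a_0,\ldots,a_d)\in\mathbb R^{d+1}$ satisfies $\sum_ia_ik_{j+i}=0$ for all $0\le j<T-d$. This set is closed. The scalar solutions of one such recurrence on any interval form a space of dimension at most $d$. By multiplying recurrences, sums and side-by-side concatenations of two members of $\R_d$ lie in $\R_{2d}$. The Cayley--Hamilton theorem gives $[g,h]\in\R_d$; the extra order accommodates $G_0$ and $H_0$.

\subsection{Estimation procedure}

For $L\le T$, let $I_L=\{j<T:L\le j+1<2L\}$ and $\bar L=\lceil L/2\rceil$. Given a batch of $N$ rollouts and real scalar filters $\theta_L=(\theta_{L,t})_{t\ge0}$, define the \emph{filtered correlation}
\begin{equation}\label{eq:corr}
\mathcal C(Y)_j=\frac1{N\bar L}\sum_{i=1}^N\sum_{t=0}^{\bar L-1}(\theta_L\star Y^{(i)})_t\,(u^{(i)}_{j-t})^\tr,\qquad j\in I_L .
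\end{equation}
Its mean is $(\theta_L\star g)_j$. The estimator has four steps, each run on fresh rollouts.
\begin{enumerate}\itemsep0pt
\item Combine rollouts into virtual impulse experiments, and read off the first $\ell=\lfloor T/(4m)\rfloor$ Markov parameters.
\item Find a filter that nearly annihilates the free response. This determines $g$ roughly, outside a subspace of dimension $K^{O(1)}$.
\item Estimate the component in that subspace using~\eqref{eq:corr}. The error is now $K^{O(1)}\sigma$, however large $G$ is.
\item Apply~\eqref{eq:corr} to the residual outputs, with filters that suppress their spectral peaks, and project onto $\R_d$. Repeat this step.
\end{enumerate}
Appendix~\ref{app:A} specifies each step. Minimizers are always chosen measurably.

\begin{remark}[Why the filters are needed]
Each block $I_L$ contributes about $m\sigma^2/N$ to the squared error of an unstructured estimate, and there are about $\log T$ blocks. Projection onto $\R_d$ removes white noise from the long blocks. Process noise, however, can be narrowband, and the error it causes then resembles a low-order signal in every block. The filters confine each spectral component of the noise to $O(\log(2d))$ blocks.
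\end{remark}

\section{Results on Learning Markov Parameters}\label{sec:res}

\subsection{Theoretical bounds on the estimation error}

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. Let $0<\delta<1$ and
\begin{equation}\label{eq:N}
N\ge c\,\big(d+p\log K+m\log^2K\big)\log(2/\delta).
\end{equation}
There is an estimator $\hat G$, depending only on the data, $n$ and $\delta$, such that for every system~\eqref{eq:sys}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\hat G-G\|\le c\,\frac{\sigma_v\|D_v\|+\sigma_w\|F\|}{\sigma_u}\sqrt{\frac{p+m\log(2d)+\log(1/\delta)}{N}} .
\end{equation}
\end{theorem}

The next result, proved in Appendix~\ref{app:B}, shows that~\eqref{eq:main} is optimal and that OLS does not satisfy it.

\begin{theorem}\label{thm:low}
Let $\sigma_w=0$, $\sigma_v>0$, $D_v=I_p$, $N\ge m$ and $0<\delta\le1/24$.
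\begin{enumerate}\itemsep0pt
\item[(a)] There is a universal $c'>0$ such that every estimator satisfies
\[
\sup_{A,B,C,D}\ \mathbb P\Big(\|\hat G-G\|>c'\sigma\sqrt{\big(p+m\log(2d)+\log(1/\delta)\big)/N}\Big)\ge\delta,
\]
where the supremum is over systems with $n$ states.
\item[(b)] On every system, the OLS estimator of~\cite{ZL} has error greater than $\frac\sigma2\sqrt{m\log(T)/N}$ with probability at least $1/24$.
\end{enumerate}
If $n\ge2p$ and $T\ge2$, then (a) also holds over systems with $\sigma_v=0$, $\sigma_w>0$, $q=p$ and $\|F\|=1$.
\end{theorem}

We make three observations.
\begin{itemize}
\item\emph{Stable vs.\ unstable systems.} As in~\cite{ZL}, the dynamics enter only through $\|F\|$, the gain from process noise to the last output. This gain can grow with $T$ when $\rho(A)\ge1$. Without process noise, the bound is uniform over all $A$ and all $T$.
\item\emph{Dependence on dimensions.} The factors $T\sqrt{\log T}$ and $T^{3/2}\sqrt{\log T}$ of~\cite[Theorem 3.1]{ZL} are replaced by at most $\sqrt{\log(2n+2)}$. The confidence term becomes additive, and $p$ takes the place of $q$ and $l$. For example, $O(n)$ rollouts of a single-input single-output system give error $\sigma/10$ with probability $0.99$, for every $T$.
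\item\emph{Limitations.} Step 2 and the projections onto $\R_d$ are nonconvex problems, and we give no efficient algorithm for them. The constants are not optimized, and we do not claim that condition~\eqref{eq:N} is optimal.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

The main deterministic tool splits a low-order sequence into pieces that are concentrated in both time and frequency. It is an elementary finite-interval form of Peller's Besov estimate for nuclear Hankel operators~\cite{Pel}. A \emph{hat} $J$ with integer center $j_J$ and dyadic width $|J|$ is the sequence $\Lambda_J(j)=(1-|j-j_J|/|J|)_+$.

\begin{lemma}\label{lem:hats}
There are hats $J$, at most six of each width, and weights $\omega_J=a_J\Lambda_J$ with $0<a_J\le1$, such that $\sum_J\omega_J=\one_{[0,T)}$ and
\begin{equation}\label{eq:supp}
|J|\le\min\{j+1,T-j\}<6|J|\quad\text{whenever }\omega_J(j)\ne0 .
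\end{equation}
For every $k\in\R_{2d}$ there are numbers $b_J$ with
\[
\sum_Jb_J\lesssim d^{3/2}\|k\|,\qquad\|\omega_Jk\|_a\le b_J|J|^{1/2-1/a}\quad(1\le a\le\infty).
\]
\end{lemma}

The following propositions describe the four steps. The orthogonal projection $P_\V$ onto a subspace $\V\subset\mathbb R^T$ acts on each entry of a matrix sequence.

\begin{proposition}\label{p1}
If $T\ge4m$, then $24m$ rollouts yield $\tilde g$, supported on $[T-\ell,T)$, with $\E\|\tilde g-g\one_{[T-\ell,T)}\|_\Fr^2\le K^{O(1)}\sigma^2$.
\end{proposition}

\begin{proposition}\label{p2}
Let $T\ge T_0:=100mn\log(4n)$, and fix $\tilde g$ supported on $[T-\ell,T)$. Then $O(n)$ rollouts yield a sequence $g^\circ$ and a subspace $\V$ of dimension at most $K^{O(1)}$ such that, with probability at least $0.95$,
\[
\|(I-P_\V)(g-g^\circ)\|_\Fr\le K^{O(1)}\big(\|\tilde g-g\one_{[T-\ell,T)}\|_\Fr+\sigma\big).
\]
\end{proposition}

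\begin{proposition}\label{p3}
Fix $g^\circ$ and $\V$, and let $K_1=K+\dim\V$. Then $O(m\log^2K_1)$ rollouts yield $\check g$ such that, with probability at least $0.95$,
\[
\|\check g-g\|_\Fr\le K_1^{O(1)}\big(\|(I-P_\V)(g-g^\circ)\|_\Fr+\sigma\big).
\]
\end{proposition}

\begin{proposition}\label{p4}
Fix $g^\circ\in\R_d$ and an integer $r\ge4$, and let $\kappa=p+m\log(2d)+r$. If $N\ge c\kappa$, then $2N$ rollouts yield $g^+\in\R_d$ with
\[
\mo{\|g^+-g\|}{r}\le\tfrac14\|g^\circ-g\|+c\sigma\sqrt{\kappa/N}.
\]
\end{proposition}

We now combine them. If $T\ge T_0$, then $n<d$, and we apply Propositions~\ref{p1}--\ref{p3} in turn. If $T<T_0$, then $T\le K^{O(1)}$, and we apply Proposition~\ref{p3} with $g^\circ=0$ and $\V=\mathbb R^T$. In both cases $O(d+m\log^2K)$ rollouts give Frobenius error at most $\epsilon=K^{O(1)}\sigma$ with probability at least $0.8$.

We raise the confidence by the usual median selection~\cite{HS}. Repeat the construction $O(\log(2/\delta))$ times. By Hoeffding's inequality, with probability at least $1-\delta/2$ more than half of the results are within $\epsilon$ of $g$. Select the result that is the center of the smallest ball containing more than half of them. On this event it is within $3\epsilon$ of $g$, and its nearest point in $\R_d$ is within $6\epsilon$. Condition on the data used so far, and assume this event.

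Take $r=4+\lceil\log(2/\delta)\rceil$ and $N_0=\lceil c\kappa\rceil$. After $O(\log K)$ applications of Proposition~\ref{p4} with batch size $N_0$, the error is $O(\sigma)$ in the norm $\langle\cdot\rangle_r$. By~\eqref{eq:N}, at most half of the rollouts have been used. Continue with batch sizes $N_i=2^iN_0$ as long as enough rollouts remain. The errors in $\langle\cdot\rangle_r$ satisfy $\epsilon_i\le\epsilon_{i-1}/4+c\sigma\sqrt{\kappa/N_i}$, so $\epsilon_i\lesssim\sigma\sqrt{\kappa/N_i}$ by induction. The last batch has $N_i\gtrsim N$. By Markov's inequality, the final error exceeds $e\epsilon_i$ with probability at most $e^{-r}\le\delta/2$. Reversing time gives~\eqref{eq:main}.\qed

\section{Conclusions}\label{sec:conc}

Under condition~\eqref{eq:N}, we have determined up to a universal constant the minimax error for learning Markov parameters from multiple Gaussian-input trajectories. Relative to the noise gain, long horizons cost nothing: the error depends logarithmically on the state dimension, and the number of rollouts is nearly linear in the system dimensions. It remains open whether a polynomial-time estimator has the same guarantee, and whether the term $d$ in~\eqref{eq:N} can be made logarithmic.

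\appendix
\section{Proofs of Lemma~\ref{lem:hats} and Propositions~\ref{p1}--\ref{p4}}\label{app:A}

We begin with four technical lemmas. A complex vector is called Gaussian if its real and imaginary parts are jointly Gaussian.

\begin{lemma}\label{lem:gauss}
Let $X_1,\ldots,X_N$ be i.i.d.\ centered Gaussian vectors in $\mathbb C^p$, let $S=N^{-1}\sum_i|X_i|^2$, and let $r\ge1$ be an integer.
\begin{enumerate}\itemsep0pt
\item[(i)] $\langle S\rangle_N\le3\E S$. If $N\ge4r$ and $\E S>0$, then $\langle1/S\rangle_r\le2/\E S$.
\item[(ii)] $\langle\|[X_1\cdots X_N]\|^2\rangle_r\lesssim(N+p+r)\|\E X_1X_1^*\|$.
\item[(iii)] Let $\mathcal B$ be bilinear, and let $\xi,\xi'$ be independent standard Gaussian vectors. For any seminorm, $\langle\|\mathcal B(\xi,\xi)-\E\mathcal B(\xi,\xi)\|\rangle_r\le2\langle\|\mathcal B(\xi',\xi)\|\rangle_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), $S/\E S$ is a convex combination of $\chi^2_N/N$ variables. Apply convexity and the explicit moments of $\chi_N^2$. Part (ii) is the standard norm bound for Gaussian matrices~\cite{Ver}, applied to real and imaginary parts. For (iii), Jensen's inequality lets us replace the mean by $\mathcal B(\xi',\xi')$. The difference is then $\mathcal B(\xi_+,\xi_-)+\mathcal B(\xi_-,\xi_+)$, where $\xi_\pm=(\xi\pm\xi')/\sqrt2$ are independent and standard.
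\end{proof}

\begin{lemma}\label{lem:pinch}
Let $M_i$ be submatrices of $M$ such that each row and each column of $M$ is used at most $a$ times. Then $\sum_i\|M_i\|_*\le a\|M\|_*$.
\end{lemma}
\begin{proof}
For rank one this is the Cauchy--Schwarz inequality. Sum over a singular value decomposition.
\end{proof}

\begin{lemma}\label{lem:notch}
Let $f\ge0$ be continuous on the circle with $f(\bar z)=f(z)$, and let $\lambda>0$. There is a real sequence $\theta=(\theta_t)_{t\ge0}$, the \emph{notch of $f$ at level $\lambda$}, with $|\theta(z)|^2=\min\{1,\lambda/f(z)\}$ a.e.\ and $\int|\theta(z)-1|^2\le\int\log^+(f/\lambda)$.
\end{lemma}
\begin{proof}
Take the outer function with this modulus and $\theta_0>0$. Then $\int|\theta(z)-1|^2\le2-2\theta_0\le-2\log\theta_0=\int\log^+(f/\lambda)$.
\end{proof}

We often use the following consequence of Parseval's identity. If $\xi$ is a standard Gaussian sequence and $X=\sum_t\phi_t(\Gamma_k\xi)_t$, then for every vector $\alpha$,
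\begin{equation}\label{eq:cov}
\E|\alpha^*X|^2=\sum_{s=0}^{T-1}|\alpha^*(\phi\star k)_s|^2\le\int|\phi(\bar z)|^2|\alpha^*k(z)|^2 .
\end{equation}

Suppose that~\eqref{eq:corr} is applied, with fixed notches $\theta_L$, to outputs $\Gamma_k\xi$, where $k=[\Delta,h]$ and $\xi=(u,e)$. By Cauchy--Schwarz, its bias satisfies
\begin{equation}\label{eq:bias}
\|\alpha^\tr(\E\mathcal C-\Delta)\one_{I_L}\|_\Fr^2\le L\,\|\alpha^\tr\Delta\|_\Fr^2\int|\theta_L(z)-1|^2 .
\end{equation}
Since $\theta\star\Gamma_k\xi=\Gamma_{\theta\star k}\xi$, Lemma~\ref{lem:gauss}(iii) bounds $\mathcal C-\E\mathcal C$, up to a factor $2$ in each $\langle\cdot\rangle_r$, by
\begin{equation}\label{eq:Z}
Z_j=\frac1{N\bar L}\sum_{i=1}^N\sum_{t=0}^{\bar L-1}X^{i,L}_t(u^{(i)}_{j-t})^\tr\quad(j\in I_L),\qquad X^{i,L}=\Gamma_{k^L}\xi'^{(i)} .
\end{equation}
Here $k^L=\theta_L\star k$, and $\xi'$ is standard Gaussian and independent of $u$. Formula~\eqref{eq:Z} makes sense for any real square-summable sequences $k^L$ on $\mathbb Z$, and it is linear in the family $(k^L)$.

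\begin{lemma}\label{lem:Z}
For any such family the following hold.
\begin{enumerate}\itemsep0pt
\item[(a)] If $p=1$, then $\E\|Z\|_\Fr^2\le\frac{2m}N\sum_L\|k^L\|_\Fr^2$.
\item[(b)] If $p=1$, then $\E\|P_\V Z\|_\Fr^2\lesssim\frac{m\dim\V}{N}\max_L\min\{\|k^L\|_\Fr^2,\|k^L\|_\infty^2/L\}$.
\item[(c)] Suppose $\max_L\|k^L\|\le S$ and $\sum_L\|\alpha^\tr k^L\|_\Fr^2\le\tau S^2$ for all unit vectors $\alpha$, where $\tau\ge1$. If $N\ge p+r+\tau$, then $\langle\|Z\|\rangle_r\lesssim S\sqrt{(p+r+m\tau)/N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S_L(\alpha)=(N\bar L)^{-1}\sum_i\sum_{t<\bar L}|\alpha^\tr X_t^{i,L}|^2$, so that $\E S_L(\alpha)\le\|\alpha^\tr k^L\|_\Fr^2$. Given $\xi'$, the vector $\alpha^\tr Z$ is centered Gaussian, and its covariance has trace at most $\frac{2m}N\sum_LS_L(\alpha)$. This proves (a).

For a sequence $\psi$ of $1\times m$ rows,
\[
\sum_j\alpha^\tr Z_j\psi_j^\tr=\sum_{i,s,L}\gamma_s^{i,L}u_s^{(i)},\qquad\gamma_s^{i,L}=\frac1{N\bar L}\sum_{t<\bar L}\alpha^\tr X^{i,L}_t(\psi\one_{I_L})_{s+t}.
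\]
The row $\gamma_s^{i,L}$ vanishes unless $L/2<s+1<2L$, so each $s$ involves at most two values of $L$. The conditional variance is therefore at most $2\sum_{i,s,L}|\gamma_s^{i,L}|^2$. Young's inequality and~\eqref{eq:cov}, respectively, give
\[
\sum_{i,s}|\gamma_s^{i,L}|^2\le\frac{S_L(\alpha)}N\|\psi\one_{I_L}\|_\Fr^2,\qquad
\E\sum_{i,s}|\gamma_s^{i,L}|^2\le\frac{2L\|k^L\|_\infty^2}{N\bar L^2}\|\psi\one_{I_L}\|_\Fr^2 .
\]
Summing over $m\dim\V$ orthonormal choices of $\psi$ proves (b).

The first inequality also shows that the conditional covariance of $\alpha^\tr Z$ has norm at most $\frac2N\max_LS_L(\alpha)$. Let $\alpha$ range over a $1/2$-net of the sphere with at most $5^p$ points. By Gaussian concentration and a union bound, the conditional value of $\langle\|Z\|\rangle_r^2$ is
\[
\lesssim\frac mN\max_\alpha\sum_LS_L(\alpha)+\frac{p+r}N\max_{\alpha,L}S_L(\alpha).
\]
By Lemma~\ref{lem:gauss}(i), the $N$th moments of the two maxima are at most $5^p(3\tau S^2)^N$ and $5^p\tau(3S^2)^N$. Taking $N$th roots proves (c).
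\end{proof}

\subsection{Proof of Lemma~\ref{lem:hats}}

Let $\tau(j)=\min\{j,T-1-j\}$. Let $\Theta_L$ be the piecewise linear interpolant, on the grid $L\mathbb Z$, of the indicator of $\{\tau\ge2L-2\}$. On the integers $\Theta_1=\one_{[0,T)}$, and $\Theta_L=0$ for large $L$. The difference $\Theta_L-\Theta_{2L}$ is a combination of hats of width $L$, whose coefficients are its values on $L\mathbb Z$. At these points $\Theta_{2L}=0$ if $\tau<3L-2$, and $\Theta_{2L}=1$ if $\tau\ge5L-2$. Hence the coefficients lie in $[0,1]$ and vanish unless $2L-2\le\tau<5L-2$. This leaves at most six hats, and they satisfy~\eqref{eq:supp}. Summing over $L$ gives the partition of unity.

First let $k$ be scalar. For $|J|=L$, put $M_J=(k_{j_J-L+1+s+t})_{0\le s,t<L}$ and $b_J=\|M_J\|_*/\sqrt L$. Then
\[
(\Lambda_Jk)(z)=L^{-1}z^{j_J-L+1}\sum_{s,t}(M_J)_{st}z^{s+t}.
\]
For unit vectors $x,x'\in\mathbb R^L$, the function $|x(z)x'(z)|$ has mean at most $1$ and maximum at most $L$. A singular value decomposition of $M_J$ thus gives the norm bounds for $a=1,\infty$. H\"older's inequality gives the others.

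To sum the $b_J$, consider $M=\big(k_{s+t}((s+1)(t+1))^{-1/4}\big)_{0\le s,t<T/2}$. It has rank at most $2d$. Also $\|M\|_\Fr\lesssim\|k\|$, because $\sum_{s+t=j}((s+1)(t+1))^{-1/2}\lesssim1$. Hence $\|M\|_*\lesssim\sqrt d\|k\|$.

Take a hat with $L\le T/6$ and $\tau(j_J)=j_J$. Split the offset $j_J-L+1$ as evenly as possible between rows and columns. This exhibits $M_J$ as a submatrix of $M$ with $s+1,t+1\in[L/2,3L]$, multiplied on each side by a diagonal matrix of norm at most $(3L)^{1/4}$. By Lemma~\ref{lem:pinch}, these hats have $\sum b_J\lesssim\sqrt d\|k\|$. Reversing the sequence treats the other end. Each of the $O(1)$ hats with $L>T/6$ has $b_J\le\sqrt{2d/L}\|M_J\|_\Fr\le\sqrt{2d}\|k\|$.

For a matrix sequence, write $k=\sum_iM_i\varphi_i$, where the at most $2d$ scalar sequences $\varphi_i$ are an orthonormal basis of solutions of its recurrence. The matrices $M_i=\sum_j\varphi_{i,j}k_j$ satisfy $\|M_i\|\le\|k\|$. Take $b_J=\|k\|\sum_ib_J(\varphi_i)$.\qed

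\subsection{Proof of Proposition~\ref{p1}}

This proof uses forward time. Combine pairs of rollouts as $(u+\mathrm iu')/\sqrt2$, and likewise for outputs and noises. Arrange the $12m$ complex rollouts as columns in twelve groups of $m$. Their generating polynomials satisfy
\[
\mathcal Y_a(z)=G(z)U_a(z)+H(z)E_a(z)\pmod{z^T},\qquad a=1,\ldots,12 .
\]
The entries of $U_a(z)$ and $E_a(z)$ are independent circular Gaussians of variance $V(|z|)$, where $V(s)=\sum_{t<T}s^{2t}$.

\emph{A virtual impulse.} Let $\mathcal D=(\det U_a/\sqrt{m!})_{a\le12}$. These polynomials are independent, and each is almost surely nonzero at any fixed point. So almost surely they have no common zero. Put $\gamma=\bar{\mathcal D}/|\mathcal D|^2$. With the bilinear dot product, $\gamma\cdot\mathcal D=1$ and $\bar\partial\gamma\cdot\mathcal D=0$. Direct differentiation gives $|\bar\partial\gamma|\le|\mathcal D'|/|\mathcal D|^2$.

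We use a one-variable case of Berndtsson's division formula~\cite{Ber}. For $|z|<1$, let $\chi=(1-|\zeta|^2)/(1-\bar\zeta z)$ and
\begin{equation}\label{eq:div}
\beta(z)=\frac1\pi\iint_{|\zeta|<1}\zeta^{T-\ell}\gamma(\zeta)\left[2\chi\,\frac{\bar\partial\gamma(\zeta)\cdot\mathcal D(z)}{z-\zeta}+\frac{\gamma(\zeta)\cdot\mathcal D(z)}{(1-\bar\zeta z)^2}\right]\mathrm dA(\zeta).
\end{equation}
The first quotient is a polynomial in $z$, so $\beta$ is holomorphic in the disc. The function $\Psi(\zeta)=\zeta^{T-\ell}(\gamma(\zeta)\cdot\mathcal D(z))^2\chi$ vanishes on the circle, and $\bar\partial\chi=(z-\zeta)/(1-\bar\zeta z)^2$. The Cauchy--Pompeiu formula $\Psi(z)=\frac1\pi\iint\bar\partial\Psi/(z-\zeta)\,\mathrm dA$ therefore reads $z^{T-\ell}=\beta(z)\cdot\mathcal D(z)$. With $Q_a=\beta_a\operatorname{adj}(U_a)/\sqrt{m!}$, we get $\sum_aU_aQ_a=z^{T-\ell}I$ and
\begin{equation}\label{eq:imp}
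\sum_a\mathcal Y_aQ_a=z^{T-\ell}G+H\sum_aE_aQ_a\pmod{z^T}.
\end{equation}
We estimate $G_0,\ldots,G_{\ell-1}$ by the real parts of coefficients $T-\ell,\ldots,T-1$ of the left side.

\emph{Choice of radius.} Let $\rho$ maximize $\varphi(s)=s^{T-2\ell}V(s)^{-m}$ on $[0,1-1/T]$. Since $V$ increases, $\varphi\le4\varphi(\rho)$ on $[0,1]$. We claim that $\rho^{-\ell}\lesssim1$. This is clear if $\rho=1-1/T$. Otherwise $\varphi'(\rho)=0$, so
\[
T/2\le T-2\ell=m\rho V'(\rho)/V(\rho)\le2m\rho^2/(1-\rho^2).
\]
Thus $\rho^{-2}\le1+4m/T$, and $\rho^{-2\ell}\le e$.

\emph{Moments.} The squared modulus of the determinant of an $m\times m$ standard complex Gaussian matrix is a product of independent Gamma variables of shapes $1,\ldots,m$, as Gram--Schmidt shows. For fixed $s>-1$, it follows that
\[
\E(|\det|^2/m!)^s=\prod_{j\le m}\frac{\Gamma(j+s)}{\Gamma(j)j^s}\le(2m)^{O_s(1)}.
\]
We use $|\mathcal D|^{-12}\le\prod_a|\mathcal D_a|^{-1}$ and $(\det U_a)'=\operatorname{Tr}(\operatorname{adj}(U_a)U_a')$, and note that the entries of $U_a'$ have variance at most $T^2V$. At each point of the disc, up to factors $(2m)^{O(1)}$,
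\[
\mo{|\mathcal D|^{\pm1}}{12}\le V^{\pm m/2},\qquad\mo{|\mathcal D'|}{12}\le TV^{m/2},\qquad\mo{\|\operatorname{adj}U_a\|_\Fr/\sqrt{m!}}{12}\le V^{(m-1)/2}.
\]
Apply the Minkowski and H\"older inequalities to~\eqref{eq:div}, using $|1-\bar\zeta z|\ge|z-\zeta|$. For $|z|=\rho$,
\[
\mo{\|Q_a(z)\|_\Fr}{2}\le(2m)^{O(1)}V(\rho)^{m-1/2}\iint\varphi(|\zeta|)\,\frac{|\zeta|^\ell(1+T(1-|\zeta|))}{|1-\bar\zeta z|\,|z-\zeta|}\,\mathrm dA .
\]
The numerator is $\lesssim(T/\ell)|\zeta|^{\ell/2}$. The denominator is at least $T^{-1/2}|z-\zeta|^{3/2}$, since also $|1-\bar\zeta z|\ge1/T$. Integrating over circles,
\[
\iint|\zeta|^{\ell/2}|z-\zeta|^{-3/2}\,\mathrm dA\lesssim\int_0^1s^{\ell/2}|s-\rho|^{-1/2}\,\mathrm ds\lesssim\ell^{-1/2},
\]
where the last step splits at $|s-\rho|=1/\ell$. As $T/\ell\le8m$, we obtain $\E\|Q_a(z)\|_\Fr^2\le(2m)^{O(1)}\rho^{2T-4\ell}/V(\rho)$.

The $E_a$ are independent of the $Q_a$. On $|z|=\rho$, the noise term in~\eqref{eq:imp} thus has mean square at most $(2m)^{O(1)}\rho^{2T-4\ell}\|H(z)\|_\Fr^2$. By Parseval's identity, its first $T$ coefficients have total mean square at most $(2m)^{O(1)}\rho^{-4\ell}\|h\|_\Fr^2\le K^{O(1)}\sigma^2$.\qed

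\subsection{Proof of Proposition~\ref{p2}}

Fitting an annihilating filter is the idea of Prony's method; see~\cite{HJNO,Ost} for statistical versions. We use filters that are nearly all-pass.

\emph{The filters.} Put $\ell_0=\lfloor(\ell-1)/n\rfloor\ge T/(8mn)$ and $\epsilon=\log(4n)/\ell_0\le1/2$. For $\mu\in\mathbb C$, let $a=\min\{|\mu|,1/|\mu|\}$ and $b=\min\{a,1-\epsilon\}$. Let $\nu$ have the argument of $\mu$ and modulus $b$, and set
\[
R_\mu(z)=\frac{1-\mu z}{(1+\epsilon)\max\{1,|\mu|\}(1-\nu z)} .
\]
For a list $\mu_1,\ldots,\mu_n$ closed under conjugation, define
\[
R(z)=\prod_iR_{\mu_i}(z),\qquad\Pi(z)=\prod_i\big(1-(\nu_iz)^{\ell_0}\big),\qquad\phi(z)=R(z)\Pi(z).
\]
Then $\phi$ is a real polynomial of degree less than $\ell$. It equals $\prod_i(1-\mu_iz)$ times a polynomial of degree at most $\ell-1-n$. Since $|\nu_i|^{\ell_0}\le1/(4n)$, the coefficients of $\Pi(z)-1$ have absolute sum at most $1/2$. Let $\Phi$ be the closure of the set of these polynomials $\phi$.

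After rotating $z$ on the circle,
\[
(1+\epsilon)^2|R_\mu(z)|^2=\frac{|1-az|^2}{|1-bz|^2}=\frac{(1-a)^2+a|1-z|^2}{(1-b)^2+b|1-z|^2}\le\frac1{1-\epsilon}\le(1+\epsilon)^2 .
\]
The middle expression has mean at least $1$, because $(1-az)/(1-bz)$ equals $1$ at the origin. So $\|R_\mu\|_\infty\le1$ and $\|R_\mu\|_2^2\ge1-2\epsilon$. In particular $\Phi$ is compact, and $\|\phi\|_\infty\le3/2$ on $\Phi$. The map $R_\mu$ is constant or injective and has modulus at most $1$ on the disc, so the area formula gives $\sum_tt|R_{\mu,t}|^2\le1$.

Let $\mathcal T(\phi)$ be the $T\times T$ triangular Toeplitz matrix of $k\mapsto(\phi\star k)\one_{[0,T)}$. It is multiplicative in $\phi(z)$. The matrix $\mathcal T(R_\mu)$ is a contraction, and its defect is
\[
T-\|\mathcal T(R_\mu)\|_\Fr^2\le T-\sum_{t\ge0}(T-t)|R_{\mu,t}|^2\le2\epsilon T+1 .
\]
The defect $\operatorname{Tr}(I-M^*M)$ is subadditive over products of contractions. Hence $\mathcal T(R)$ has at most $\frac43n(2\epsilon T+1)\le K^{O(1)}$ singular values below $1/2$. Therefore
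\begin{equation}\label{eq:sv}
\mathcal T(\phi)\text{ has at most }K^{O(1)}\text{ singular values below }1/4\quad\text{for every }\phi\in\Phi .
\end{equation}

\emph{A maximal inequality.} The Hankel matrix $(R_{s+t})_{s,t\ge0}$ has norm at most $1$ and rank at most $n+1$. Its principal submatrix on $\{s:L/4\le s+1\le2L\}$ contains each $R_t$ with $t\in I_L$ at least $L/2$ times. Lemma~\ref{lem:pinch} gives $\sum_L\sqrt L\|R\one_{I_L}\|_\Fr\lesssim n$. Put $\mathcal M(\eta)=\sup_{s\ge1}(s^{-1}\sum_{0\le t<s}|\eta_t|^2)^{1/2}$. Cauchy--Schwarz on each block shows that, for $\eta$ supported on $[0,T)$,
\begin{equation}\label{eq:max}
\Xi(\eta):=\sup_{\phi\in\Phi}\Big|\sum_t\phi_t\eta_t\Big|\lesssim n\sum_{i=0}^n\mathcal M(\eta_{\,\cdot+i\ell_0}).
\end{equation}

\emph{The estimate.} Let $T'=T-\ell$ and $\Delta=g\one_{[T',T)}-\tilde g$. For each rollout and $t\ge0$, form
\[
\bar Y_t=Y_t-\sum_{s\ge T'}\tilde g_{t+s}u_s=f_t+\eta_t,\qquad f_t=\sum_{s<T'}g_{t+s}u_s,\qquad\eta_t=\sum_{s\ge T'}\Delta_{t+s}u_s+(\Gamma_he)_t .
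\]
Extend $u$ and $e$ to i.i.d.\ sequences on $\mathbb Z$. Then $\eta$ is a conditional expectation of the stationary process $\bar\eta_t=\sum_{s\in\mathbb Z}(\Delta_{t+s}u_s+h_{t+s}e_s)$. Its mean square is $\bar\sigma^2=\|\Delta\|_\Fr^2+\|h\|_\Fr^2$. The maximal ergodic inequality gives $\mathbb P(\mathcal M(\bar\eta)>\lambda)\le\bar\sigma^2/\lambda^2$, so $\E\mathcal M(\bar\eta)\le2\bar\sigma$. By Jensen's inequality and~\eqref{eq:max}, $\E\,\Xi(\eta)\lesssim n^2\bar\sigma$. Over $O(n)$ rollouts, $\Xi_*:=\max_i\Xi(\eta^{(i)})\lesssim n^3\bar\sigma$ with probability at least $0.99$.

For $t<\ell$ we have $f_t=CA^{\ell-1-t}X$, where $X=\sum_{s<T'}A^{T'-1-s}Bu_s$ is Gaussian in $\mathbb R^n$. By Cayley--Hamilton, the filter built from the eigenvalues of $A$ satisfies $\sum_t\phi_tf_t=0$. Let $\hat\phi\in\Phi$ minimize $\max_i|\sum_t\phi_t\bar Y_t^{(i)}|$. Comparison with that filter gives $\max_i|\sum_t\hat\phi_tf_t^{(i)}|\le2\Xi_*$.

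With $O(n)$ rollouts, the sample second-moment matrix of $X$ dominates $\frac14\E XX^\tr$ with probability at least $0.99$~\cite{Ver}. On this event, simultaneously for all $\phi\in\Phi$,
\[
\max_i\Big|\sum_t\phi_tf_t^{(i)}\Big|^2\ge\tfrac14\E\Big|\sum_t\phi_tf_t\Big|^2=\tfrac14\|(\phi\star g)\one_{[0,T')}\|_\Fr^2 .
\]
Consequently the known sequence $\beta=(\hat\phi\star\tilde g)\one_{[T',T)}$ satisfies $\|\mathcal T(\hat\phi)g-\beta\|_\Fr\le4\Xi_*+\frac32\|\Delta\|_\Fr$. Let $\V$ be spanned by the right singular vectors of $\mathcal T(\hat\phi)$ with singular values below $1/4$, and put $g^\circ=(\mathcal T(\hat\phi)(I-P_\V))^\dagger\beta$. Then $\|(I-P_\V)(g-g^\circ)\|_\Fr\le4\|\mathcal T(\hat\phi)g-\beta\|_\Fr$, and~\eqref{eq:sv} bounds $\dim\V$.\qed

\subsection{Proof of Proposition~\ref{p3}}

We apply the same linear procedure to every output, so first consider one row. Let $f(z)=\sum_i|\varphi_i(z)|^2$ for an orthonormal basis $(\varphi_i)$ of $\V$. Then $\int f\le K_1$. Let $\mathcal W$ be the space of row sequences with entries in $\V$. Every $\Delta\in\mathcal W$ satisfies $|\Delta(z)|^2\le f(z)\|\Delta\|_\Fr^2$. In~\eqref{eq:corr}, let $\theta_L$ be the notch of $f$ at level $ML$, where $M=c_1K_1$.

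By~\eqref{eq:bias} and Lemma~\ref{lem:notch}, the squared bias for any row sequence $\Delta$ is at most
\[
\|\Delta\|_\Fr^2\int\sum_LL\log^+\frac f{ML}\lesssim\frac{K_1}M\|\Delta\|_\Fr^2 .
\]
Now let $\Delta\in\mathcal W$. Split the transform of $\theta_L\star\Delta$ according to whether $f\le L/M$. The part with $f\le L/M$ has $\|\cdot\|_\infty^2/L\le\|\Delta\|_\Fr^2/M$. The other part has total energy
\[
\int|\Delta(z)|^2\sum_{L<Mf(z)}\min\{1,ML/f(z)\}\lesssim\|\Delta\|_\Fr^2\log M .
\]
Apply Lemma~\ref{lem:Z}(b) to the first part and Lemma~\ref{lem:Z}(a) to the second. For a large universal $c_1$, and a batch whose size is a large multiple of $m\log K_1$, we get
\begin{equation}\label{eq:contr}
\E\|\Delta-P_\V\mathcal C(\Gamma_\Delta u)\|_\Fr^2\le\tfrac14\|\Delta\|_\Fr^2\qquad(\Delta\in\mathcal W).
\end{equation}
For an arbitrary row sequence $\Delta'$, the bias bound and Lemma~\ref{lem:Z}(b) give
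\begin{equation}\label{eq:nuis}
\E\|P_\V\mathcal C(\Gamma_{\Delta'}u+\Gamma_he)\|_\Fr^2\lesssim K_1(\|\Delta'\|_\Fr^2+\|h\|_\Fr^2).
\end{equation}

We iterate over $b$ independent batches, as in the golfing scheme of~\cite{Gro}. Write $g-g^\circ=\Delta+\Delta'$ with $\Delta=P_\V(g-g^\circ)$. Set $\Delta^{(0)}=0$ and, using batch $i$,
\[
\Delta^{(i)}=\Delta^{(i-1)}+P_\V\mathcal C_i\big(Y-\Gamma_{g^\circ+\Delta^{(i-1)}}u\big).
\]
Let $\mathcal E_i$ be the operator $k\mapsto k-P_\V\mathcal C_i(\Gamma_ku)$ on $\mathcal W$, and let $\mathcal E=\mathcal E_b\cdots\mathcal E_1$. These operators depend only on the inputs and $\V$. With $\eta_i=P_\V\mathcal C_i(\Gamma_{\Delta'}u+\Gamma_he)$,
\[
\Delta^{(b)}=(I-\mathcal E)\Delta+\sum_{i\le b}\mathcal E_b\cdots\mathcal E_{i+1}\eta_i .
\]
By independence and~\eqref{eq:contr}, the last sum obeys~\eqref{eq:nuis} with a larger constant. Applying~\eqref{eq:contr} to an orthonormal basis of $\mathcal W$ also gives $\E\|\mathcal E\|_\Fr^2\le mK_14^{-b}$. For $b=O(\log K_1)$ we thus have $\|\mathcal E\|\le1/2$ with probability at least $0.99$. This event is the same for all rows. On it, output $\check g=g^\circ+(I-\mathcal E)^{-1}\Delta^{(b)}$, and otherwise output $g^\circ$. Summing the noise bound over rows and applying Markov's inequality completes the proof.\qed

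\subsection{Proof of Proposition~\ref{p4}}

Weighting a regression by an estimated noise spectrum is classical~\cite{Han}; related uses of filtering and weighting appear in~\cite{SBR,HRH}. Here we only need to locate the peaks of the spectrum.

Put $\Delta=g-g^\circ$, $k=[\Delta,h]$ and $S=\|\Delta\|+\sigma\ge\|k\|$. Since $k=[g,h]-[g^\circ,0]$, we have $k\in\R_{2d}$. The residual outputs $Y-\Gamma_{g^\circ}u=\Gamma_k\xi$ are observable. Let $k_J=\omega_Jk$, take $b_J$ from Lemma~\ref{lem:hats}, and let $b=\sum_Jb_J\lesssim d^{3/2}S$. Every sum of distinct pieces $k_J$ has $\|\cdot\|_2\le b$.

\emph{The estimate.} From the first $N$ rollouts, compute the periodograms
\[
P_J(z)=\frac{\|[X_J^{(1)}(z)\cdots X_J^{(N)}(z)]\|^2}{N|J|},\qquad X_J(z)=\sum_{t=j_J-|J|+1}^{j_J}(\Gamma_k\xi)_tz^t .
\]
With $M=c_1d^3$, define
\[
f_L=\sum_{|J|\ge L}(L/|J|)^{1/2}P_J,\qquad\lambda_L=ML\int f_L .
\]
Let $\theta_L$ be the notch of $f_L$ at level $\lambda_L$, or $\theta_L(z)=1$ if $f_L=0$. Then always
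\begin{equation}\label{eq:budget}
\int|\theta_L(z)-1|^2\le1/(ML).
\end{equation}
Let $\mathcal C$ be the correlation~\eqref{eq:corr} of the residual outputs of the other $N$ rollouts. Define the seminorm
\[
\|Z\|_\R=\sup\Big\{\sum_j\alpha^\tr Z_j\psi_j^\tr:\ |\alpha|=1,\ \psi\in\R_{2d}\text{ a sequence of }1\times m\text{ rows},\ \|\psi\|_\Fr\le1\Big\}.
\]
Then $\|Z\|_\R\le\|Z\|$, with equality for $Z\in\R_{2d}$. Let $g^+$ minimize $\|g'-g^\circ-\mathcal C\|_\R$ over $g'\in\R_d$. Since $g^+-g\in\R_{2d}$,
\begin{equation}\label{eq:proj}
\|g^+-g\|\le2\|\mathcal C-\Delta\|_\R .
\end{equation}

\emph{Test sequences and bias.} By~\eqref{eq:supp}, each hat meets $O(1)$ blocks $I_L$. For $L\le T/4$, the hats meeting $I_L$ have $L/6<|J|<2L$. By M.~Riesz's theorem, restricting a Hilbert-space-valued sequence to an interval increases $\|\cdot\|_{4/3}$ by at most a universal factor. Lemma~\ref{lem:hats} therefore gives, for each $\psi$ in the definition of $\|\cdot\|_\R$,
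\begin{equation}\label{eq:psi}
\sum_L\|\psi\one_{I_L}\|_\Fr\lesssim d^{3/2},\qquad\sum_{L\le T/4}L^{1/4}\|\psi\one_{I_L}\|_{4/3}\lesssim d^{3/2}.
\end{equation}
By~\eqref{eq:bias}, \eqref{eq:budget} and the first bound in~\eqref{eq:psi}, the bias given the filters has seminorm $\lesssim d^{3/2}M^{-1/2}\|\Delta\|$. This is at most $\|\Delta\|/16$ when $c_1$ is large.

It remains to prove that~\eqref{eq:Z}, with $k^L=\theta_L\star k$, satisfies
\begin{equation}\label{eq:goal}
\mo{\|Z\|_\R}{r}\lesssim S\sqrt{\kappa/N}.
\end{equation}
Together with~\eqref{eq:proj} and $N\ge c\kappa$, this gives the proposition.

Let $W=(2d)^{40}$. For $L\le T/4$, split $k=\sum_Jk_J$ into \emph{short} hats with $|J|<L/W$, \emph{long} hats with $|J|>WL$, and the remaining \emph{middle} hats. For the at most two values $L>T/4$, call all hats middle. This splits $Z$ into $Z^{\rm s}+Z^{\rm l}+Z^{\rm m}$.

We will use the following consequence of~\eqref{eq:cov}. If $X(z)=\sum_t(\Gamma_{k'}\xi)_tz^t$, summed over an interval of length $s$, then
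\begin{equation}\label{eq:win}
\|\E X(z)X(z)^*\|\le s\|k'\|_\infty^2,\qquad\int\|\E X(z)X(z)^*\|\le s\|k'\|_2^2 .
\end{equation}

\emph{Middle hats.} At scale $L$ the middle part is $\Omega_Lk$, with scalar weights $0\le\Omega_L\le1$. Each hat is middle for at most $\tau=2\log_2W+3$ scales, so $\sum_L\Omega_L\le\tau$. Since $|\theta_L(z)|\le1$, Lemma~\ref{lem:Z}(c) applies with these $S$ and $\tau$. As $\tau\lesssim\log(2d)$, it gives $\langle\|Z^{\rm m}\|\rangle_r\lesssim S\sqrt{\kappa/N}$.

\emph{Short hats.} Let $k^L$ now denote the filtered short part. Then $\|k^L\|_2\le b$ and $\|k^L\|_\infty\le\beta_L\sqrt L$, where
\[
\beta_L=\sum_{|J|<L/W}b_J\sqrt{|J|/L},\qquad\sum_L\beta_L\lesssim b/\sqrt W .
\]
On $I_L$, the sequence $Z^{\rm s}$ agrees with the coefficients of $Z^L(z)=(N\bar L)^{-1}\mathbf X(z)\mathbf U(z)^\tr$. Here the $i$th columns of $\mathbf X$ and $\mathbf U$ are $\sum_{t<\bar L}X_t^{i,L}z^t$ and $\sum_{s<2L}u_s^{(i)}z^s$. Let $\Sigma_L(z)$ be the covariance of a column of $\mathbf X(z)$.

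The real and imaginary parts of $\mathbf U(z)$ each have i.i.d.\ entries of variance at most $2L$. Given $\mathbf X$, only their restrictions to a real subspace of dimension at most $2p$ matter. Two applications of Lemma~\ref{lem:gauss}(ii) give
\[
\mo{\|Z^L(z)\|^2}{r}\lesssim\frac{\kappa}{NL}\|\Sigma_L(z)\|.
\]
By~\eqref{eq:win}, $\int\|\Sigma_L\|^2\le L^3\beta_L^2b^2$. Minkowski's inequality then yields
\[
\Big\langle\sum_LL^{-1}\|Z^L\|_4^4\Big\rangle_{r/4}\lesssim(\kappa/N)^2b^2\sum_L\beta_L^2\lesssim(\kappa/N)^2b^4/W .
\]
By H\"older's inequality and the second bound in~\eqref{eq:psi}, $\|Z^{\rm s}\|_\R\lesssim d^{3/2}\max_LL^{-1/4}\|Z^L\|_4$. Hence
\[
\mo{\|Z^{\rm s}\|_\R}{r}\lesssim d^{3/2}bW^{-1/4}\sqrt{\kappa/N}\lesssim S\sqrt{\kappa/N}.
\]

\emph{Long hats.} Here we use the randomness of the filters. Lemma~\ref{lem:gauss}(ii) and~\eqref{eq:win} give $\langle\int P_J\rangle_r\lesssim b^2$. There are at most six hats of each width, so $\langle\lambda_L\rangle_r\lesssim MLb^2$.

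Each periodogram also detects its own piece. Keep only $s<|J|$ in the equality in~\eqref{eq:cov} and apply Cauchy--Schwarz. For unit $\alpha\in\mathbb C^p$,
\[
\E|\alpha^*X_J(z)|^2\ge\frac1{|J|}\Big|\sum_{s=0}^{|J|-1}\ \sum_{t=j_J-|J|+1}^{j_J}\alpha^*k_{t+s}z^{t+s}\Big|^2=|J|\,|\alpha^*(\Lambda_Jk)(z)|^2 .
\]
Choose $\alpha$ to be a top left singular vector of $k_J(z)$. Lemma~\ref{lem:gauss}(i) gives $\langle1/P_J(z)\rangle_r\le2/\|k_J(z)\|^2$ wherever $k_J(z)\ne0$. At such points, for $|J|\ge L$,
\[
|\theta_L(z)|^2\le(\lambda_L/f_L(z))^{1/2}\le(|J|/L)^{1/4}\lambda_L^{1/2}P_J(z)^{-1/2}.
\]
The Minkowski and Cauchy--Schwarz inequalities, followed by Lemma~\ref{lem:hats} with $a=1$, give
\[
\mo{\|\theta_L\star k_J\|_2^2}{r}\lesssim(|J|/L)^{1/4}\sqrt{ML}\;b\,\|k_J\|_1\le\sqrt M\,b\,b_J(L/|J|)^{1/4}.
\]
Let $k^L$ be the filtered long part, and put $S_{\rm l}^2=\sum_L\|k^L\|_2^2$. By Cauchy--Schwarz,
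\[
\|k^L\|_2^2\lesssim\sum_{|J|>WL}(|J|/L)^{1/8}\|\theta_L\star k_J\|_2^2 .
\]
Therefore
\[
\mo{S_{\rm l}^2}{r}\lesssim\sqrt M\,b\sum_Jb_J\sum_{L<|J|/W}(L/|J|)^{1/8}\lesssim d^{9/2}W^{-1/8}S^2\le S^2 .
\]
Apply Lemma~\ref{lem:Z}(c) conditionally on the filters, with $S_{\rm l}$ in place of $S$ and $\tau=1$. It gives $\langle\|Z^{\rm l}\|\rangle_r\lesssim S\sqrt{\kappa/N}$. The three bounds prove~\eqref{eq:goal}.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:B}

Again let $\sigma_u=1$. The law of the data is continuous in $G$ in total variation. Hence the supremum of $\mathbb P(\|\hat G-G\|>\epsilon)$ is unchanged if we allow limits of realizable matrices $G$.

\emph{Two linear families.} Put $n'=\max\{d-1,1\}$. The following sequences are such limits:
\begin{enumerate}\itemsep0pt
\item[(I)] the first rows of $g_0,\ldots,g_{n'-1}$ are arbitrary, and all other entries vanish;
\item[(II)] the first column of $g_0$ is arbitrary, and all other entries vanish.
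\end{enumerate}
For $T=1$, use $D$. For $T\ge2$, set $D=0$. In case (I), let $A$ be $M$ times the cyclic shift on $\mathbb R^{n'}$, and let $C$ send the first state to the first output. The first rows of $n'$ consecutive matrices $CA^t$ form a basis. So $B$ can be chosen to prescribe the first rows of the last $n'$ Markov parameters. Since $A^{n'}=M^{n'}I$, all earlier ones tend to zero as $M\to\infty$. In case (II), use one state with $A=M$.

In either family, given the inputs, we have a Gaussian linear model with noise variance $\sigma^2$ and some Gram matrix $Q$. It is invertible almost surely, because the vectors $u_0^{(i)}$ span $\mathbb R^m$. The loss $\|\hat G-G\|$ dominates the Euclidean error in the free entries.

Put the prior $\mathcal N(0,s^2I)$ on these entries. The posterior is Gaussian with covariance $(Q/\sigma^2+I/s^2)^{-1}$. By Anderson's inequality~\cite{And}, a Gaussian measure gives a ball of fixed radius the most mass when the ball is centered at the mean. Letting $s\to\infty$,
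\begin{equation}\label{eq:and}
\sup_G\mathbb P(\|\hat G-G\|>\epsilon)\ge\mathbb P(\sigma|Q^{-1/2}\zeta|>\epsilon),
\end{equation}
where $\zeta$ is standard Gaussian and independent of $Q$.

\emph{Family (I).} By~\eqref{eq:model}, $\bar Q:=\E Q=N\operatorname{diag}(1,\ldots,n')\otimes I_m$. Cauchy--Schwarz gives
\[
(\operatorname{Tr}\bar Q^{-1})^2\le\operatorname{Tr}(Q^{-1})\operatorname{Tr}(\bar Q^{-1}Q\bar Q^{-1}).
\]
The last factor has mean $\operatorname{Tr}\bar Q^{-1}$. By Markov's inequality, $\operatorname{Tr}Q^{-1}\ge\frac12\operatorname{Tr}\bar Q^{-1}$ with probability at least $1/2$. Given $Q$, the Paley--Zygmund inequality shows that $\zeta^\tr Q^{-1}\zeta>\frac12\operatorname{Tr}Q^{-1}$ with probability at least $1/12$. Thus
\begin{equation}\label{eq:harm}
\mathbb P\Big(|Q^{-1/2}\zeta|^2>\frac m{4N}\sum_{j=1}^{n'}\frac1j\Big)\ge\frac1{24},
\end{equation}
and the harmonic sum is at least $\frac12\log(2d)$.

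\emph{Family (II).} Here $Q$ is a $\chi_N^2$ variable times $I_p$, and that variable is at most $2N$ with probability at least $1/2$. We have $\mathbb P(|\zeta|^2>p/2)\ge1/12\ge2\delta$. The Gaussian tail also gives $\mathbb P(\zeta_1^2>c_2\log(1/\delta))\ge2\delta$ for a universal $c_2>0$. Using the largest of the three resulting thresholds in~\eqref{eq:and} proves (a).

For (b), the first row of the OLS error has exactly the law of $\sigma Q^{-1/2}\zeta$, with $Q$ as in family (I) but $n'=T$. Apply~\eqref{eq:harm}.

For the last assertion, use $p$ states as a delay $x'_{t+1}=w_t$ and add $x'_t$ to the output. Then $\|F\|=1$, and the output noise is white for $t\ge1$. Use the other $n-p\ge n/2$ states for the two families. They have $D=0$, so $y_0=0$ carries no information, and the argument above applies with $\min\{n-p+1,T\}\ge d/2$ in place of $d$.\qed

\end{document}
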